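# Why Diffusion Models Draw Cartoons: High-Density Sampling Is Reverse Water-Filling

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise-free reverse diffusion returns blurred, cartoon-like or blank images that are absent from the data. We determine what it computes for images made of a random layout and a Gaussian texture of random covariance, with few latent parameters and textures that can fade. Started at noise variance $t$, it keeps the layout and, up to a vanishing error per pixel, replaces each texture eigenvalue $\lambda$ by $(\lambda-t)_+$. This is reverse water-filling, so the sampler draws the codewords of an asymptotically optimal lossy code. Samplers that amplify the score or reduce the noise all obey this law and differ only through one scalar. Above a sharp threshold, and under geometric conditions, the output is exactly a cartoon, even when cartoons have probability zero. We also prove that such a collapse is impossible for any square-integrable data density.

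## 1 Introduction

Karczewski et al. (2025a) found that deleting the noise from the reverse SDE gives images of far higher likelihood than regular samples. As the starting noise level grows, the images become blurry, then cartoon-like, then blank. Their likelihood closely tracks their compressed size. The sampler was derived as an approximation to the mode of the denoising distribution, and it was proved to find that mode only for Gaussian data. In that case it is a linear filter, which leaves the main question open: *what does the sampler compute, and why is the result a cartoon?*

First, we identify its output on a broad class of multimodal image models. The denoiser has to infer the strength of the texture from its own input. When a sampler removes too much noise, the denoiser attributes the missing variance to a weaker texture. This feedback subtracts the same amount from every texture eigenvalue until the eigenvalue reaches zero. The result is the optimal reproduction law of rate–distortion theory.

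Next, we show that weak texture is removed exactly. The trajectory is captured by the set of texture-free images and ends on it. Finally, we leave the model class and find an integrability condition on the data that rules out any such capture.

| Summary of results | |
|---|---|
| **Output of cold samplers (Section 3)** | |
| The texture spectrum is soft-thresholded | Theorem 1 |
| Samples are optimal lossy codewords | Corollary 1 |
| Negative log-likelihood is a coding cost | Corollary 2 |
| **Exact cartoons (Section 4)** | |
| Landing on the cartoons, with a sharp threshold | Theorem 2 |
| An $L^2$ barrier for arbitrary data, and blank images | Theorem 3 |

## 2 Cold samplers and textured images

### 2.1 Cold samplers

We measure time by noise variance, so $p_s=p_0*\mathcal N(0,sI)$ on $\mathbb R^D$. Any linear-drift diffusion takes this form after rescaling space and time. Draw $x_t\sim p_t$ and, for $s<t$, solve

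$$y_s=x_t+\int_s^t\kappa_r\nabla\log p_r(y_r)\,dr+\int_s^t\sqrt{\beta_r}\,dW_r. \tag{1}$$

The schedules are deterministic and measurable, with $\kappa_r\le\bar\kappa$ and $\beta_r\ge0$. Define

$$\epsilon_s=2\kappa_s-\beta_s-1,\qquad u_s=\int_s^t\epsilon_r\,dr,\qquad U=u_0. \tag{2}$$

We call the sampler *cold* if $\epsilon_s\ge0$ for all $s$, and we call $U$ its *water level*. Its output $y_0=\lim_{s\to0}y_s$ exists almost surely (Appendix B).

The probability-flow ODE $(\kappa,\beta)=(\frac12,0)$ and the reverse SDE $(1,1)$ have $U=0$. The **high-density (HD) sampler** of Karczewski et al. (2025a) is $(1,0)$ and has $U=t$. Amplifying the score or reducing the noise of an exact sampler also gives a cold sampler.

### 2.2 Layout and texture

An image is generated by drawing $\theta=(c,\Sigma)\sim\pi$ and then $x_0\sim\mathcal N(c,\Sigma)$. The *layout* $c$ carries shapes, edges and colours, and $\Sigma$ is the covariance of the *texture*. The two may depend on each other arbitrarily. The covariances may be singular and need not commute.

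Let $\Theta$ be the support of $\pi$, and suppose that $|c|^2+\operatorname{tr}\Sigma\le L^2$ on $\Theta$. Closed balls $B(\theta,r)$ refer to the metric

$$d(\theta,\theta')^2=|c-c'|^2+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2 .$$

We write $(\Sigma-u)_+$ for the matrix obtained by replacing each eigenvalue $\lambda_i$ of $\Sigma$ with $\max(\lambda_i-u,0)$.

- **(A1) Few latent parameters.** For some $k\ge1$, $\pi(B(\theta,r))\ge(r/4L)^k$ for all $\theta\in\Theta$ and $0<r\le2L$.
- **(A2) Textures can fade.** If $(c,\Sigma)\in\Theta$, then $(c,(\Sigma-u)_+)\in\Theta$ for all $u\ge0$.

If $\theta$ is an $\ell$-Lipschitz function, in the sup norm, of a uniform point of $[0,1]^m$, then (A1) holds with $k=O(m\log(2+\ell/L))$. Mixing $J$ such models with equal weights adds $\log_2J$ to $k$. Condition (A2) concerns only the support. It holds when each region or frequency band has its own contrast ranging down to zero, in the spirit of the scale-mixture image models of Wainwright and Simoncelli (2000).

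The complexity of the model is

$$K=k\log(2+D+L^2/t).$$

We assume $K\le D$. The regime of interest is $K=o(D)$.

## 3 Output of cold samplers

We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for conditioning on the latent $\theta$ behind $x_t$, so that $x_t\sim\mathcal N(c,\Sigma+tI)$. The sampler is not told $\theta$ and uses the score of the full mixture. Constants $C$ depend only on $\bar\kappa$.

### 3.1 Reverse water-filling

**Theorem 1 (Water-filling law).** *Assume (A1) and (A2). There is $\gamma\in(0,\frac12]$, depending only on $\bar\kappa$, such that the following holds with $\eta=(K/D)^\gamma$. For every cold sampler and every $\theta=(c,\Sigma)\in\Theta$, there is a random vector $z_0$ with*

$$z_0\sim\mathcal N\big(c,(\Sigma-U)_+\big),\qquad \frac1D\,\mathbb E_\theta|y_0-z_0|^2\le C\eta^2t. \tag{3}$$

*If $\beta\equiv0$, one can take*

$$z_0=c+(\Sigma-U)_+^{1/2}(\Sigma+tI)^{-1/2}(x_t-c). \tag{4}$$

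The proof is in Appendix D. It needs no separation between mixture components and no bound on condition numbers.

To see the mechanism, suppose that a large band of $y_s-c$ has variance $\Gamma$. The best explanation available to the denoiser is a texture of variance $(\Gamma-s)_+$, so the score on this band is close to $-(y_s-c)/\max(\Gamma,s)$. While $\Gamma>s$, equation (1) lowers $\Gamma$ at rate $1+\epsilon_s$, whereas the noise level falls at rate $1$. The difference is taken from the texture.

The difficulty is that this trajectory is atypical for $p_s$, so bounds that hold on average over noisy data do not apply. Lemma 4 controls the score uniformly around a Gaussian vector whose variance may lie far below the noise level.

> In high dimension, cold samplers with the same water level have the same output law, up to a vanishing error per pixel.

### 3.2 Compression and likelihood

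Let $\mathcal R(\Delta)=\inf\{I(x_0;\hat x):\mathbb E|x_0-\hat x|^2\le\Delta\}$ be the rate–distortion function of $p_0$, in nats.

**Corollary 1 (Optimal codewords).** *In the setting of Theorem 1, let $U>0$ and $\Delta_U=\mathbb E\sum_i\min(\lambda_i,U)$. The data $x_0\sim p_0$ and the output $y_0$ can be coupled so that*

$$I(x_0;y_0)\le\mathcal R(\Delta_U)+CK,\qquad \big(\mathbb E|x_0-y_0|^2\big)^{1/2}\le\sqrt{\Delta_U}+C\eta\sqrt{Dt}.$$

Since $p_0$ may be singular, we evaluate likelihoods at a noise floor $s>0$. Let $f(x)=\log_+x+\min(x,1)$. Then $\frac12f(\lambda/s)$ is the least value of rate plus distortion$/(2s)$ for a Gaussian of variance $\lambda$.

**Corollary 2 (Likelihood as coding cost).** *In the setting of Theorem 1, for $0<s\le t$,*

$$\mathbb E_\theta\Big|-\log p_s(y_0)-\frac D2\log(2\pi s)-\frac12\sum_if\Big(\frac{(\lambda_i-U)_+}{s}\Big)\Big|\le C\eta D\,\frac ts .$$

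Both proofs are in Appendix E. Regular samples are the case $U=0$, and $f$ is strictly increasing. Suppose that $s/t$ is fixed, $K=o(D)$, and a positive fraction of the eigenvalues are comparable to $t$. Then, with probability tending to one, the HD sample exceeds a regular sample from the same $x_t$ in log-likelihood by order $D$.

## 4 Exact cartoons

A small error per pixel does not distinguish a sharp edge from a slightly blurred one. We now show that for weak textures the output has no residual texture or blur at all.

### 4.1 Landing on the set of cartoons

The *cartoons* are the layouts, $S=\{c:(c,\Sigma)\in\Theta\}$. By (A2), $(a,0)\in\Theta$ for all $a\in S$. We add two conditions.

- **(A3) Textures are spread out.** $\operatorname{tr}\Sigma\ge n\|\Sigma\|$ on $\Theta$.
- **(A4) Doubling at cartoons.** $\pi(B((a,0),2r))\le2^k\pi(B((a,0),r))$ for all $a\in S$ and $r>0$.

Let $\operatorname{reach}(S,c)$ be the supremum of the $\rho$ such that every point within distance $\rho$ of $c$ has a unique nearest point in $S$. This is a local quantity, so $S$ may be irregular elsewhere.

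**Theorem 2 (Cartoon theorem).** *Assume (A1)–(A4) and run the HD sampler. Let $\theta=(c,\Sigma)\in\Theta$, $\rho=\operatorname{reach}(S,c)$ and $\delta\in(0,1)$. There is a constant $C_\delta$, depending only on $\delta$, such that:*

*(a) If $\|\Sigma\|\le(1-\delta)t$ and $C_\delta K\le R^2\le\min(n,\rho^2/t)/400$, then*

$$\mathbb P_\theta\big(y_0\in S\ \text{ and }\ |y_0-c|\le15R\sqrt t\,\big)\ge1-e^{-R^2/C_\delta}.$$

*(b) If at least $\delta D$ eigenvalues of $\Sigma$ exceed $(1+\delta)t$, then $\mathbb P_\theta(y_0\in S)\le C\eta/\delta^2$.*

See Appendix F for the proof. When $K=o(\min(D,n,\rho^2/t))$ and the top eigenvalue has multiplicity proportional to $D$, the probability of an exact cartoon jumps from $0$ to $1$ at $t=\|\Sigma\|$.

Cartoons are also nearly global maximizers of the density, at all small noise levels at once. For $a\in S$ and $\sqrt s\le2L$, Jensen's inequality on each component in $B((a,0),\sqrt s)$ gives

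$$p_s(a)\ge e^{-1/2}(\sqrt s/4L)^k(2\pi s)^{-D/2},\qquad\text{while}\qquad \sup p_s\le(2\pi s)^{-D/2}.$$

### 4.2 Two examples

**Cartoons.** On an $N\times N$ grid, with $D=N^2$, choose uniformly a rectangle with sides between $N/4$ and $N/2$. Give it a grey level uniform on $[\frac23,1]$ and give the background one uniform on $[0,\frac13]$. Add white noise to each of the two regions, with independent standard deviations $\alpha\in[0,1]$ satisfying $\mathbb P(\alpha\le r)=r^j$, where $j=D^{1/4}$.

This distribution has a density, so it never produces a two-tone image. With high probability, even a dataset of $2^{j/2}$ images contains no region with $\alpha<\frac12$. Yet for each fixed $t>1$, the HD sampler returns an exactly two-tone image of the underlying rectangle with probability $1-e^{-\Omega(\sqrt D)}$. The hypotheses are checked in Appendix F.

**Blur.** Let the image be a sum of independent white noises in orthogonal frequency bands, each with a uniformly distributed amplitude starting at zero. The sampler acts on each band separately. By Theorem 2 with $S=\{0\}$, a large band of variance below $(1-\delta)t$ is set exactly to zero with high probability. For a decaying spectrum, the output is a low-pass image whose cutoff falls as $t$ grows.

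### 4.3 Arbitrary data

The next result does not assume Gaussian textures.

**Theorem 3 ($L^2$ barrier and blank images).** *Let $p_0$ have finite second moment, and run the HD sampler.*

*(a) The density $\nu_s$ of $y_s$ satisfies*

$$\nu_s(y_s)=\frac{p_s(y_s)^2}{p_t(x_t)}\exp\Big(-\int_s^t|\nabla\log p_r(y_r)|^2dr\Big). \tag{5}$$

*If $p_0$ has a density in $L^2$, the law of $y_0$ is absolutely continuous with respect to $p_0$.*

*(b) Let $x_0=\alpha\omega$, where $\omega$ is any symmetric random unit vector and $\alpha\in[0,1]$ is independent of it, with $\mathbb P(\alpha\le r)=r^k$. If $k\|\mathbb E\omega\omega^{\top}\|<\frac12$, then $\mathbb P(y_0=0)\to1$ as $t\to\infty$.*

The proof is in Appendix G. The two parts meet when $\omega$ is uniform on the sphere, so that $p_0\propto|x|^{k-D}$ on the unit ball. For $D<2k$ this density is in $L^2$, and the blank image is never returned. For $D>2k$ the blank image is returned with probability tending to one. Hence $L^2$ in (a) cannot be replaced by $L^p$ for any $p<2$.

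> The HD sampler can give almost all of its mass to a set that has probability zero under the data. This requires a data law too singular to be square integrable.

## 5 Discussion

**Why a single Gaussian misses the effect.** If $\Sigma\ne0$ is known, (A2) fails and the HD sampler returns the Wiener filter $c+\Sigma(\Sigma+tI)^{-1}(x_t-c)$. This attenuates every texture direction and removes none. The threshold comes from uncertainty about $\Sigma$.

**The output is not the denoising mean.** Lemma 4 at $s=t$ shows that $\mathbb E[x_0\mid x_t]$ is within $C\sqrt{Kt}$ of the Wiener filter, in root mean square. When $K=o(D)$ and a positive fraction of the eigenvalues are comparable to $t$, the mean and (4) are therefore of order $\sqrt{Dt}$ apart.

**Low temperature.** Lowering the temperature is usually meant to favour probable content. In (3), the layout retains its original distribution, up to the stated error, and only the texture changes. This agrees with reports that score and noise scaling give smooth or oversimplified images (Dhariwal and Nichol, 2021; Karras et al., 2024).

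## 6 Related work

**High-density regions.** Karczewski et al. (2025a) introduced the HD sampler and related its likelihoods to local intrinsic dimension. Karczewski et al. (2025b) control image detail through the log-density. Guth et al. (2025) observe that learned image densities increase as contrast decreases, which lends support to (A2). Martinez et al. (2026) show that near an intersection of strata, the lowest-dimensional one dominates the score. Pesme et al. (2025) prove that a related iteration finds the mode for log-concave priors. To our knowledge, neither the water-filling law nor exact landing on a null set has been proved before.

**Modified samplers.** Xu et al. (2026) and Li et al. (2026) design temperature corrections from Gaussian calculations, and Goyal and Yadav (2026) describe the noisy score of a tempered law. Wang et al. (2025, 2026) prove distortion–perception optimality of scaled samplers for Gaussian models. Fesl et al. (2025) study the noise-free sampler as an estimator of the denoising mean. Theorem 1 identifies the output of all cold samplers on a non-Gaussian class, where the single-Gaussian answer is wrong at leading order.

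**Ideas we build on.** Reverse water-filling is classical (Cover and Thomas, 2006). Theis et al. (2022) use it to analyse diffusion codecs, and Wang and Gündüz (2026) use its conditional form for Gaussian mixtures. Inferring a variance from the vector being denoised is the empirical Bayes view of Stein shrinkage (Efron and Morris, 1973). It also underlies blind diffusion models (Kadkhodaie et al., 2026). Lemma 3 adds a gradient term to an inequality implied by the optimality condition for mixture likelihoods (Lindsay, 1983). Its use in Lemma 4 follows the information-theoretic approach to posterior concentration (Zhang, 2006).

## 7 Conclusion

For images with a low-complexity layout and a Gaussian texture of uncertain strength, high-density sampling produces the reconstructions of an optimal lossy code. The starting noise variance is the water level. Texture below that level disappears, which gives blurred images when some bands survive and exact cartoons when none do.

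## References

- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. *NeurIPS*, 2021.
- B. Efron and C. Morris. Stein's estimation rule and its competitors: an empirical Bayes approach. *JASA*, 1973.
- H. Federer. Curvature measures. *Trans. AMS*, 1959.
- B. Fesl et al. On the asymptotic mean square error optimality of diffusion models. *AISTATS*, 2025.
- K. Goyal and S. Yadav. Tempering does not commute with diffusion. arXiv:2611.41505, 2026.
- F. Guth, Z. Kadkhodaie and E. Simoncelli. Learning normalized image densities via dual score matching. *NeurIPS*, 2025.
- Z. Kadkhodaie, A.-A. Pooladian, S. Chewi and E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.
- R. Karczewski, M. Heinonen and V. Garg. Diffusion models as cartoonists: the curious case of high density regions. *ICLR*, 2025a.
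- R. Karczewski, M. Heinonen and V. Garg. Devil is in the details: density guidance for detail-aware generation with flow models. *ICML*, 2025b.
- T. Karras et al. Guiding a diffusion model with a bad version of itself. *NeurIPS*, 2024.
- P. Li et al. Diversify diffusion with temperature sampling and variance-corrective time shifting. arXiv:2607.10853, 2026.
- B. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 1983.
- R. Martinez, R. Tang and L. Lin. A deep generative approach to stratified learning. arXiv:2604.10650, 2026.
- S. Pesme, G. Meanti, M. Arbel and J. Mairal. MAP estimation with denoisers: convergence rates and guarantees. *NeurIPS*, 2025.
- L. Theis, T. Salimans, M. Hoffman and F. Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
- M. Wainwright and E. Simoncelli. Scale mixtures of Gaussians and the statistics of natural images. *NIPS 12*, 2000.
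- W. Wang and D. Gündüz. Rate-distortion theory of Gaussian mixtures via posterior label sampling. arXiv:2610.15549, 2026.
- Y. Wang et al. Traversing distortion-perception tradeoff using a single score-based generative model. arXiv:2503.20297, 2025.
- Y. Wang, S. Bi and Y.-J. A. Zhang. Training-free rate-distortion-perception traversal with diffusion. arXiv:2603.04005, 2026.
- Y. Xu et al. Temporal score rescaling for temperature sampling in diffusion and flow models. *ICML*, 2026.
- T. Zhang. From ε-entropy to KL-entropy. *Ann. Statist.*, 2006.

## A Notation and standard facts

We write $g_s^\theta$ for the density of $\mathcal N(c,\Sigma+sI)$, and set $\Gamma\vee s=(\Gamma-s)_++sI$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The denoiser is

$$m_s(y)=\mathbb E[x_0\mid x_s=y]=y+s\nabla\log p_s(y).$$

In the time variable $\tau=-\log s$, the HD sampler solves $dy/d\tau=m_s(y)-y$. We use three known facts.

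**(F1) Donsker–Varadhan inequality.** $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$.

**(F2) Reverse water-filling** (Cover and Thomas, 2006, §10.3.3). For $x\sim\mathcal N(c,\Sigma)$ and $U>0$, the quantity $I(x;\hat x)+\mathbb E|x-\hat x|^2/(2U)$ is minimized by a channel with output law $\mathcal N(c,(\Sigma-U)_+)$, rate $\frac12\sum_i\log_+(\lambda_i/U)$ and distortion $\sum_i\min(\lambda_i,U)$.

**(F3) Reach** (Federer, 1959, §4). Let $S$ be closed. The function $\operatorname{reach}(S,\cdot)$ is 1-Lipschitz on $S$, or identically infinite. If $w$ has a unique nearest point $a\in S$, then $\operatorname{dist}(\cdot,S)^2$ has gradient $2(w-a)$ at $w$. If also $\operatorname{reach}(S,a)>0$, then

$$\langle w-a,c'-a\rangle\le\frac{|w-a|\,|c'-a|^2}{2\operatorname{reach}(S,a)}\qquad\text{for all }c'\in S.$$

## B Convergence of cold samplers

**Lemma 1.** *Let $p_0$ have finite second moment. Start a cold sampler from a law whose KL divergence from $p_t$ is at most $H<\infty$. Then $y_s$ converges almost surely as $s\to0$, and*

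$$\|y_0-y_s\|_2\le C\sqrt{s\,(H+D\log(et/s))}.$$

*Proof.* The Gaussian kernel decreases with distance, so $|m_s(y)-y|^2\le\mathbb E|x_0-y|^2$. Away from $s=0$, the score is therefore smooth with linear growth. For each noise path, the map $x_t\mapsto y_s$ is a diffeomorphism. Its inverse sends $y$ to $\tilde y_t$, where

$$\tilde y_s=y,\qquad d\tilde y_r=-\kappa_r\nabla\log p_r(\tilde y_r)\,dr-\sqrt{\beta_r}\,dW_r .$$

First let $x_t\sim p_t$. By Liouville's formula, the density of $y_s$ is $\nu_s(y)=\mathbb EN_t$, where

$$N_r=p_r(\tilde y_r)\exp\Big(-\int_s^r\kappa_v\,\Delta\log p_v(\tilde y_v)\,dv\Big).$$

By Itô's formula and $\partial_rp_r=\frac12\Delta p_r$, the drift of $N_r$ is $-\frac12\epsilon_r(\Delta p_r/p_r)N_r$. Differentiating the Gaussian kernel gives $\Delta p_r\ge-(D/r)p_r$. So $r^{-\bar\kappa D}N_r$ is a nonnegative local supermartingale, and

$$\nu_s\le(t/s)^{\bar\kappa D}p_s .$$

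Under $p_s$, the vector $-\sqrt s\,\nabla\log p_s$ is a conditional expectation of a standard Gaussian. Jensen's inequality gives $\mathbb E_{p_s}\exp(s|\nabla\log p_s|^2/4)\le2^{D/2}$.

For a general initial law, data processing bounds the KL divergence of the law of $y_s$ from $\nu_s$ by $H$. Hence (F1) yields

$$s\,\mathbb E|\nabla\log p_s(y_s)|^2\le C\big(H+D\log(et/s)\big).$$

The drift in (1) is thus almost surely integrable down to $0$. Minkowski's inequality and $\beta\le2\bar\kappa$ give the bound. ∎

## C The score near a Gaussian vector

**Lemma 2.** *Under (A1), for all $\theta\in\Theta$, $0<s\le t$ and $y\in\mathbb R^D$,*

$$g_s^\theta(y)\le e^{K_s(y)}p_s(y),\qquad K_s(y)=C\Big(\frac{Kt}s+\frac{|y|}{\sqrt{L^2+Ds}}\Big).$$

*Proof.* Rescale so that $s=1$, and put $Y=L+|y|$. View $\log g_1^\theta(y)$ as a function of $c$ and $A=\Sigma^{1/2}$ on the convex set $|c|^2+\|A\|_F^2\le L^2$. With $v=(I+A^2)^{-1}(y-c)$, its differential is

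$$\langle v,dc\rangle+\langle Av,(dA)v\rangle-\operatorname{tr}\big((I+A^2)^{-1}A\,dA\big).$$

Its Lipschitz constant is at most $Y+Y^2/2+Y\le(1+Y)^2$. Integrating over $B(\theta,(1+Y)^{-2})$ and using (A1), we get

$$p_1(y)\ge e^{-1}\big(4(1+Y)^3\big)^{-k}g_1^\theta(y).$$

With $x=|y|/\sqrt{L^2+D}$, we have $1+Y\le(2+D+L^2)(1+x)$. Moreover $k\log(2+D+L^2)\le K+k\log t\le Kt$, and $k\log(1+x)\le k\log(1+k)+x\le CK+x$. ∎

**Lemma 3.** *Let $z\sim\mathcal N(c,\Gamma)$ and $G=\Gamma\vee1$. Let $g$ and $g'$ be the densities of $\mathcal N(c,G)$ and $\mathcal N(c',G')$, where $c'$ and $G'\succeq I$ are arbitrary. Then $\psi=\log(g'/g)$ satisfies*

$$\mathbb E\exp\Big(\frac12\psi(z)+\frac1{24}|\nabla\psi(z)|^2\Big)\le1 .$$

*Proof.* Put $P=G^{-1}$ and $P'=G'^{-1}$, so that $\nabla^2\psi=P-P'$. On the range of $G-\Gamma$, the matrix $P$ is the identity, so $\psi$ is convex along this subspace. The function $|\nabla\psi|^2$ is convex everywhere. By Jensen's inequality, adding an independent $\mathcal N(0,G-\Gamma)$ vector to $z$ can only increase the expectation. It therefore suffices to show that

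$$\int\sqrt{gg'}\,e^{|\nabla\psi|^2/24}\le1 .$$

Let $b=c'-c$, $Q=P+P'\preceq2I$ and $T=Q^{-1/2}(P'-P)Q^{-1/2}$, so that $\|T\|<1$. Completing the square gives $\sqrt{gg'}=e^{-H}\bar g$, where $\bar g$ is the density of $\mathcal N(c+Q^{-1}P'b,\,2Q^{-1})$ and

$$H=\tfrac14b^\top(G+G')^{-1}b-\tfrac14\log\det(I-T^2)\ \ge\ \tfrac14b^\top(G+G')^{-1}b+\tfrac14\operatorname{tr}T^2 .$$

Under $\bar g$, the vector $V=\nabla\psi$ is Gaussian, with mean $2(G+G')^{-1}b$ and covariance $2Q^{1/2}T^2Q^{1/2}\preceq4I$. Since $G+G'\succeq2I$,

$$\mathbb E_{\bar g}|V|^2\le2b^\top(G+G')^{-1}b+4\operatorname{tr}T^2\le16H .$$

A Gaussian vector with covariance at most $4I$ satisfies $\log\mathbb Ee^{a|V|^2}\le a\,\mathbb E|V|^2/(1-8a)$ for $0\le a<\frac18$. At $a=\frac1{24}$ this is at most $H$. ∎

**Lemma 4 (Score comparison).** *Assume (A1). Let $0<s\le t$ and $z\sim\mathcal N(c,\Gamma)$, where $(c,(\Gamma-s)_+)\in\Theta$. Let $g$ be the density of $\mathcal N(c,\Gamma\vee s)$, and let $\phi=\log(p_s/g)$. There is $M=M(z)\ge0$, with $\|M\|_q\le C(Kt/s+q)$ for all $q\ge1$, such that*

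$$|\phi(y)|+s|\nabla\phi(y)|^2\le M+C|y-z|^2/s\qquad\text{for all }y\in\mathbb R^D .$$

*Proof.* Rescale so that $s=1$. Put $h=y-z$, $\psi=\psi_{\theta'}=\log(g_1^{\theta'}/g)$ and

$$Z=\int\exp\Big(\frac12\psi_{\theta'}(z)+\frac1{24}|\nabla\psi_{\theta'}(z)|^2\Big)\pi(d\theta').$$

Lemma 3 gives $\mathbb EZ\le1$, so $\|\log_+Z\|_q\le q$.

Let $\langle\cdot\rangle$ denote the average over the posterior $g_1^{\theta'}(y)\pi(d\theta')/p_1(y)$. Its KL divergence from $\pi$ equals $\langle\psi(y)\rangle-\phi(y)$, and by Lemma 2 it lies in $[0,K_1(y)]$. So (F1) gives

$$\langle\psi(z)\rangle+\tfrac1{12}\langle|\nabla\psi(z)|^2\rangle\le2K_1(y)+2\log_+Z .$$

Since $\|\nabla^2\psi\|\le1$, we have $\psi(y)\le\psi(z)+\frac1{24}|\nabla\psi(z)|^2+7|h|^2$. Since $g$ is itself a component of the mixture, Lemma 2 also gives $\phi(y)\ge-K_1(y)$. Together,

$$-K_1(y)\le\phi(y)\le\langle\psi(y)\rangle\le2K_1(y)+2\log_+Z+7|h|^2-\tfrac1{24}\langle|\nabla\psi(z)|^2\rangle .$$

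This bounds both $|\phi(y)|$ and $\langle|\nabla\psi(z)|^2\rangle$ by $C(K_1(y)+\log_+Z+|h|^2)$. Finally,

$$|\nabla\phi(y)|=|\langle\nabla\psi(y)\rangle|\le\langle|\nabla\psi(z)|\rangle+|h|,\qquad K_1(y)\le K_1(z)+C|h| .$$

Take $M=C(K_1(z)+\log_+Z)$. The moment bound holds because $z$ is Gaussian with $\mathbb E|z|^2\le L^2+D$. ∎

## D Proof of Theorem 1

**Reference process.** Work under $\mathbb P_\theta$ and put $G_s=(\Sigma-u_s)_++sI$. With the same $x_t$ and $W$ as in (1), define

$$z_s=x_t-\int_s^t\kappa_rG_r^{-1}(z_r-c)\,dr+\int_s^t\sqrt{\beta_r}\,dW_r .$$

Then $z_s\sim\mathcal N(c,\Gamma_s)$, where $\Gamma_s$ is diagonal in an eigenbasis of $\Sigma$. On an eigenvector with eigenvalue $\lambda$,

$$\frac{d\Gamma_s}{ds}=2\kappa_s\frac{\Gamma_s}{G_s}-\beta_s,\qquad\Gamma_t=\lambda+t .$$

While $u_s\le\lambda$, the solution is $\Gamma_s=G_s=\lambda-u_s+s$, by (2). After that, $G_s=s$. The gap $s-\Gamma_s$ then starts at zero and satisfies

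$$-\frac d{ds}(s-\Gamma_s)=\epsilon_s-\frac{2\kappa_s}s(s-\Gamma_s).$$

As $\epsilon_s\ge0$, the gap stays nonnegative as $s$ decreases. Hence

$$G_s=\Gamma_s\vee s\quad\text{for all }s,\qquad \lim_{s\to0}\Gamma_s=(\Sigma-U)_+ .$$

In particular $\mathbb E|G_s^{-1}(z_s-c)|^2\le D/s$. So $z_s$ converges to a vector $z_0$ with the law in (3), and $\|z_0-z_s\|_2\le C\sqrt{Ds}$. If $\beta\equiv0$, each eigen-coordinate of $z_s-c$ is a positive deterministic multiple of its initial value, which gives (4).

**Tracking.** By (A2), Lemma 4 applies to each $z_r$. Denote the resulting objects by $\phi_r$ and $M_r$. The difference $h_s=y_s-z_s$ satisfies

$$h_s=\int_s^t\kappa_r\big(\nabla\phi_r(y_r)-G_r^{-1}h_r\big)dr,\qquad |h_s|\le C\int_s^t\Big(\sqrt{M_r/r}+|h_r|/r\Big)dr .$$

Grönwall's inequality gives $|h_s|\le C(t/s)^C\int_s^t\sqrt{M_r/r}\,dr$. By Minkowski's inequality, there is $C_0=C_0(\bar\kappa)$ such that

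$$\|y_s-z_s\|_q\le C(t/s)^{C_0}\sqrt{(K+q)t}\qquad\text{for all }q\ge1 . \tag{6}$$

**Final interval.** Lemma 2 gives $\mathrm{KL}(g_t^\theta\|p_t)\le CK\le CD$. By Lemma 1 and (6), for every $s\le t$,

$$\|y_0-z_0\|_2\le C(t/s)^{C_0}\sqrt{Kt}+C\sqrt{Ds\log(et/s)} .$$

Take $s=t(K/D)^{1/(2C_0+1)}$. Both terms are then at most $C\sqrt{Dt}\,(s/t)^{1/4}$. This proves (3) with $\gamma=1/(8C_0+4)$. ∎

## E Proofs of the corollaries

**Corollary 1.** Put $r_U=\frac12\mathbb E\sum_i\log_+(\lambda_i/U)$. For any channel $x_0\mapsto\hat x$, we have $I(x_0;\hat x)\ge I(x_0;\hat x\mid\theta)$. Applying (F2) given $\theta$ and averaging yields $\mathcal R(\Delta_U)\ge r_U$.

By (A1) and a packing argument, $\Theta$ has a partition into at most $e^{CK}$ cells of diameter at most $2\sqrt t$. Draw $\theta\sim\pi$, and draw $\theta'$ from $\pi$ conditioned on the cell of $\theta$. With an independent standard Gaussian $\xi$, set

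$$x_0=c+\Sigma^{1/2}\xi,\qquad x'=c'+\Sigma'^{1/2}\xi .$$

Obtain $z_0$ from $x'$ through the channel of (F2) for $\theta'$. Then draw $y_0$ from its conditional law given $(\theta',z_0)$ in Theorem 1. Since $\theta'\sim\pi$, both marginals are correct. Data processing and the chain rule give

$$I(x_0;y_0)\le I(\theta,\xi;\theta',z_0)=I(\theta;\theta')+I(\xi;z_0\mid\theta')\le CK+r_U .$$

The triangle inequality gives $\|x_0-y_0\|_2\le2\sqrt t+\sqrt{\Delta_U}+C\eta\sqrt{Dt}$. The first term is absorbed because $\eta\ge D^{-1/2}$. ∎

**Corollary 2.** Apply Lemma 4 to $z_0$, with $\Gamma=(\Sigma-U)_+$. This is allowed by (A2), since $(\Gamma-s)_+=(\Sigma-U-s)_+$. We obtain

$$\mathbb E|\log p_s(y_0)-\log g(y_0)|\le C(K+\eta^2D)t/s .$$

Since $\mathbb E|\nabla\log g(z_0)|^2\le D/s$ and $\|\nabla^2\log g\|\le1/s$, equation (3) gives $\mathbb E|\log g(y_0)-\log g(z_0)|\le C\eta Dt/s$. Lastly, $-\log g(z_0)$ has variance at most $D/2$ and mean $\frac D2\log(2\pi s)+\frac12\sum_if((\lambda_i-U)_+/s)$. ∎

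## F Proof of Theorem 2

We prove (a) in four steps. The idea is to subtract the decaying noise from the trajectory and trap the remainder in a shrinking tube around $S$.

**Step 1: a good event.** Let $s_1=\delta t/4$. In the reference process of Appendix D, the coordinate with eigenvalue $\lambda$ has variance $s$ at $s=t-\lambda$. From then on the coordinate is proportional to $s$. Thus, for $s\le s_1$,

$$z_s=c+s\zeta,\qquad\zeta\sim\mathcal N\big(0,(tI-\Sigma)^{-1}\big),\qquad\operatorname{Cov}\zeta\preceq I/(4s_1).$$

Put $w_s=y_s-s\zeta$. Then $w_{s_1}-c=y_{s_1}-z_{s_1}$ and $dw/d\tau=m_s(y_s)-w_s$.

For $a\in S$ and $\theta'\in\Theta$, define

$$\Psi_s^{a,\theta'}(v)=\log\mathbb E_{x\sim\mathcal N(c',\Sigma')}\exp\Big(\langle v,x-a\rangle-\frac{|x-a|^2}{2s}\Big)=\log\frac{g_s^{(c'-a,\Sigma')}(sv)}{g_s^{(0,0)}(sv)} .$$

This function is convex in $v$, nonpositive at $v=0$, and nondecreasing in $s$. The covariance bound gives $\mathbb E\exp\Psi_{s_1}^{a,\theta'}(\pm2\zeta)\le1$.

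Let $M$ be the positive part of the supremum of $\Psi_{s_1}^{a,\theta'}(\pm2\zeta)$ over $a$, $\theta'$ and both signs. For independent $\theta',\theta''\sim\pi$, the law of $(c'-c'',\Sigma')$ satisfies (A1) with parameters $2L$ and $2k$. Applying Lemma 2 to that law gives

$$M\le C\Big(\frac K\delta+\frac{\sqrt{s_1}\,|\zeta|}{\sqrt D}\Big)+\log_+\sum_\pm\iint\exp\Psi_{s_1}^{c'',\theta'}(\pm2\zeta)\,\pi(d\theta')\pi(d\theta'').$$

Hence $\|M\|_q\le C(K/\delta+q)$. Use this, (6) and Markov's inequality, with $q$ a small $\delta$-dependent multiple of $R^2$. If $C_\delta$ is large enough, then with probability at least $1-e^{-R^2/C_\delta}$,

$$|w_{s_1}-c|<R\sqrt{s_1},\qquad M\le R^2/32 . \tag{7}$$

By monotonicity, $\Psi_s^{a,\theta'}(\pm2\zeta)\le M$ for every $s\le s_1$. The rest of the proof is deterministic on the event (7).

**Step 2: one component.** Fix $s\le s_1$ and rescale so that $s=1$. Let $a$ be a nearest point of $S$ to $w=w_s$. Put $b=w-a$ and suppose that $|b|\le R$. Write $\Psi=\Psi_1^{a,\theta'}$ and

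$$r^2=d(\theta',(a,0))^2=|c'-a|^2+\operatorname{tr}\Sigma' .$$

By (A3), $\mu=\operatorname{tr}\Sigma'/n$ is at least $\|\Sigma'\|$. Concavity of the logarithm gives $\log\det(I+\Sigma')\ge n\log(1+\mu)$. So, for any vector $e$,

$$e^\top(I+\Sigma')^{-1}e+\log\det(I+\Sigma')\ge\frac{|e|^2}{1+\mu}+n\log(1+\mu)\ge n\log\Big(1+\mu+\frac{|e|^2}n\Big).$$

Taking $e=a+v-c'$, we find

$$\Psi(v)\le\frac{|v|^2}2-\frac n2\log\Big(1+\frac{|v|^2-2\langle v,c'-a\rangle+r^2}n\Big).$$

Let $|v|^2\le n/2$. Since $2\langle v,c'-a\rangle\le2|v|^2+r^2/2$, the argument of the logarithm is at least $(1-|v|^2/n)(1+r^2/4n)$. Therefore

$$\Psi(v)\le\tfrac32|v|^2-\tfrac n2\log(1+r^2/4n). \tag{8}$$

Suppose also that $\operatorname{reach}(S,a)\ge8R$, and take $v=4b$. Then (F3) gives $2\langle v,c'-a\rangle\le r^2/2$, so the argument is at least $(1+|v|^2/n)(1+r^2/4n)$. The quadratic term cancels, leaving

$$\Psi(4b)\le64R^4/n-\tfrac n2\log(1+r^2/4n). \tag{9}$$

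**Step 3: the denoiser.** Keep the same units and set

$$\Lambda(v)=\log\int e^{\Psi(\zeta+v)}\pi(d\theta')-\log\pi(r\le1).$$

This function is convex. Since $y_s=a+b+\zeta$, we have $\nabla\Lambda(b)=m-a$, where $m=m_s(y_s)$.

As $n\ge4k$, we have $(1+r^2/4n)^{-n/4}\le(1+r^2/16k)^{-k}\le(16k/r^2)^k$. Summing over the shells $2^{i-1}<r\le2^i$ and using (A4) gives

$$\int(1+r^2/4n)^{-n/4}d\pi\le\big(1+(64k)^k\big)\,\pi(r\le1)\le e^{CK}\pi(r\le1).$$

Convexity gives $\Psi(\zeta+v)\le\frac12M+\frac12\Psi(2v)$. With (8), this yields

$$\Lambda(v)\le M/2+CK+12R^2\qquad\text{for }|v|\le2R .$$

Under the reach condition, (9) and $R^2\le n/400$ yield

$$\Lambda(2b)\le M/2+CK+R^2/8 .$$

For a lower bound, convexity gives

$$\Psi(\zeta+b)\ge2\Psi(b/2)-\Psi(-\zeta)\ge2\Psi(b/2)-M/2 .$$

Jensen's inequality gives $2\Psi(b/2)\ge\langle b,c'-a\rangle-r^2$. Restricting the integral to $r\le1$, we obtain $\Lambda(b)\ge-R-1-M/2$.

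For large $C_\delta$, (7) implies $M+CK+R+1\le R^2/8$. Now apply $\langle\nabla\Lambda(b),e\rangle\le\Lambda(b+e)-\Lambda(b)$, first with all $|e|=R$ and then with $e=b$. This gives

$$|m-a|\le13R,\qquad\text{and}\qquad\langle m-a,b\rangle\le R^2/4\ \text{ if }\operatorname{reach}(S,a)\ge8R . \tag{10}$$

**Step 4: the trap.** Return to the original units. Let $F=\operatorname{dist}(w_s,S)^2/s$, which is below $R^2$ at $s_1$. While $F\le R^2$, the first bound in (10) gives $|dw/d\tau|\le14R\sqrt s$. Integrating,

$$|w_s-c|\le29R\sqrt{s_1},\qquad|a-c|\le30R\sqrt{s_1}.$$

We have $\rho\ge20R\sqrt t\ge40R\sqrt{s_1}$. So the nearest point $a$ is unique, and $\operatorname{reach}(S,a)\ge10R\sqrt{s_1}$.

Suppose that $F$ reaches $R^2$ for a first time. At that time $dF/d\tau\ge0$. But (F3) and (10) give, in rescaled units,

$$\frac{dF}{d\tau}=2\langle b,m-w\rangle+|b|^2=2\langle b,m-a\rangle-R^2\le-\frac{R^2}2,$$

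a contradiction. Thus $\operatorname{dist}(w_s,S)<R\sqrt s$ for all $s\le s_1$. Since $S$ is compact and $y_s-w_s\to0$, we conclude that $y_0\in S$ and $|y_0-c|\le29R\sqrt{s_1}\le15R\sqrt t$. This proves (a).

**Part (b).** For $a\in S$, Lemma 2 gives $-\log p_t(a)-\frac D2\log(2\pi t)\le CK$. In Corollary 2 with $s=U=t$, the term $\frac12\sum_if$ is at least $\delta^2D/2$. If $CK\le\delta^2D/4$, Markov's inequality gives the claim. Otherwise the claim is trivial, because $\eta\ge K/D$. ∎

**The rectangle example.** Here $L^2=2D$ and $n=D/16$, and (A2) is immediate. Distinct rectangles differ in at least $N/4$ pixels. So $S$ is a union of at most $D^2$ convex sets at mutual distance at least $\sqrt N/6$, and $\rho\ge\sqrt N/12$.

Every ball of radius $r$ centred in $\Theta$ has mass at least $D^{-2}\min(1,r/L)^{2+2j}$. With $k=O(j\log D)$, this gives (A1), and it gives (A4) for $r\ge\sqrt N/12$. For smaller $r$, the ball $B((a,0),2r)$ involves a single rectangle. Contracting it by $\frac12$ about $(a,0)$ multiplies its mass by $2^{-2-2j}$, so (A4) holds there too.

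Hence $K=O(D^{1/4}\log^2D)$. Part (a) applies with $R^2=N/(57600\,t)$, and $15R\sqrt t$ is smaller than the distance between the convex pieces.

## G Proof of Theorem 3

**Part (a).** Along the HD trajectory, Liouville's formula and the heat equation give

$$\frac d{ds}\log\nu_s(y_s)=\Delta\log p_s(y_s),\qquad\frac d{ds}\log p_s(y_s)=\tfrac12\Delta\log p_s(y_s)-\tfrac12|\nabla\log p_s(y_s)|^2 .$$

The second identity is the density-tracking formula of Karczewski et al. (2025a). Subtract twice the second from the first and integrate, using $\nu_t=p_t$. This proves (5).

For bounded continuous $\varphi\ge0$, equation (5) implies $\mathbb E[\varphi(y_s)p_t(x_t)]\le\int\varphi\,p_s^2$. If $p_0\in L^2$, then $p_s^2\to p_0^2$ in $L^1$. Also $y_s\to y_0$ by Lemma 1. Hence

$$\mathbb E[\varphi(y_0)p_t(x_t)]\le\int\varphi\,p_0^2 .$$

This inequality between finite measures extends to indicators of Borel sets. Since $p_t>0$, every $p_0$-null set has probability zero under $y_0$.

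**Part (b).** Let $X$ have the law of $x_0/\sqrt s$ given $x_s=0$. Then $X=\chi\omega$, where $\chi$ is independent of $\omega$ and is a chi variable with $k$ degrees of freedom conditioned on $\chi\le s^{-1/2}$. By symmetry,

$$\frac{m_s(\sqrt s\,v)}{\sqrt s}=\frac{\mathbb E[X\sinh\langle v,X\rangle]}{\mathbb E\cosh\langle v,X\rangle}.$$

The denominator is at least $1$. For $|v|\le1$, the numerator is $\mathbb E[XX^\top]v+O_k(|v|^3)$, uniformly in $s$. Also $\|\mathbb EXX^\top\|\le k\|\mathbb E\omega\omega^\top\|<\frac12$. So there are $\varrho>0$ and $\ell<\frac12$ such that, for all $s$,

$$|m_s(y)|\le\ell|y|\qquad\text{whenever }|y|\le\varrho\sqrt s .$$

In this region, $\frac d{d\tau}(|y_s|^2/s)\le(2\ell-1)|y_s|^2/s$. A trajectory that enters it therefore stays in it and ends at $0$.

Since $|m_s|\le1$, every trajectory satisfies $|y_s|\le1+(s/t)|x_t|$. At the fixed time $s=4/\varrho^2$, this is at most $2=\varrho\sqrt s$ with probability tending to one as $t\to\infty$. ∎

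## H Limitations

- The results concern exact scores in continuous time. We do not prove that natural images or trained networks satisfy (A1)–(A4).
- Theorems 1 and 2 require conditionally Gaussian texture. The exponent $\gamma$ and the constants are not optimized, so the bounds should be read asymptotically.
- Theorem 2 requires $\sqrt{Kt}$ to be small compared with the local reach. It does not cover noise levels at which distinct layouts are confused.
- Corollary 2 predicts that likelihood increases with $t$. This matches the CIFAR-10 and ImageNet measurements of Karczewski et al. (2025a), but not the ordering of the two thresholds they report for FFHQ and Churches.
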